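\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ts}{\theta^*}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\oV}{\overline{V}}
\newcommand{\bq}{\bar q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\FLB}{\textsc{FairLinBandit}}
\newcommand{\UCB}{\textsc{LinUCB}}
\newcommand{\PE}{\textsc{LinPE}}
\newcommand{\SPE}{\textsc{ShuffledPE}}

\title{A Simpler Analysis of Nash Welfare in Linear Bandits}
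\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nash regret scores a bandit algorithm by the geometric mean of its per-round
expected rewards. Sarkar, Pandey and Ray Chowdhury showed that their algorithm
\FLB{} has Nash regret $O(\sigma d\log T/\sqrt T)$ in $d$-dimensional linear
bandits, which is optimal up to the logarithm. We give a short proof of this
theorem for both versions of the algorithm. One inequality, applied along each
sample path to the conditional mean rewards, replaces all their estimates of
products and inverse powers, and proves their $p$-means bound at the same time.
We also observe that when mean rewards are non-negative, a D-optimal design
already earns a $1/d$ fraction of the optimal reward. It follows that textbook
phased elimination, with each episode played in random order, meets the same
bounds for all $p$ at once. It needs no warm-up phase, John ellipsoid or
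stopping rule.
\end{abstract}

\section{Introduction}

When each round of a bandit problem serves a different person, as in a clinical
trial, a good average reward can conceal rounds that receive almost nothing.
\emph{Nash regret} \citep{barman2023fairness} guards against this by comparing
the optimal reward with the geometric mean of the per-round expected rewards.
The \emph{$p$-means regret} \citep{krishna2025p} does the same with a general
power mean, and protects the worst rounds more strongly as $p$ decreases.

For linear bandits with infinitely many arms, \citet{sawarni2023nash} obtained
Nash regret $\widetilde O(d^{5/4}/\sqrt T)$, against a lower bound of
$\Omega(d/\sqrt T)$ \citep{dani2008stochastic}. \citet{sarkar2026improved}
closed the gap with \FLB, which explores until a stopping rule fires and then
runs either \UCB{} or phased elimination (\PE). Their proof is the only one we
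know. It takes twenty lemmas, counting quoted ones, and six more for
$p$-means regret. The welfare is estimated separately for the exploration
phase, for \UCB{} and for \PE, and all three estimates are redone for $p<0$.
This paper contributes the following.

(i) We reduce Nash and $p$-means regret to three linear conditions on the
rewards (Lemma~\ref{lem:reduction}). The reduction is proved once, for all $p$
and all algorithms. It adapts linearizations that \citet{ghosh2026nash} and
\citet{sarkar2026price} use for $k$-armed bandits.

(ii) We verify the conditions for \FLB{} with either subroutine, keeping its
numerical parameters. This reproves both theorems of
\citet{sarkar2026improved} with five short lemmas in all. We lose no
logarithmic factor and quote only five classical facts, none about Nash regret.

(iii) We show in one line that a D-optimal design protects welfare by itself
(Lemma~\ref{lem:design}). Hence the optimal rate can be reached without the
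exploration phase or any of its analysis (Theorem~\ref{thm:shuffle}).

Appendix~\ref{app:related} discusses earlier work and the origin of each
ingredient.

\section{Problem Statement}

In each round $t=1,\dots,T$ the learner picks an arm $x_t\in\cX\subset\R^d$ and
observes a reward $r_t$, drawn afresh from a distribution attached to that arm.
We use the model of \citet{sarkar2026improved}.

\begin{assumption}\label{ass:all}
The set $\cX$ is compact, spans $\R^d$ and lies in the Euclidean unit ball.
There is an unknown $\ts$ with $\|\ts\|_2\le1$ such that every arm $x$ has mean
reward $\ip{x}{\ts}\ge0$. For a known $\sigma>0$, the reward $r$ of any arm $x$
satisfies $\E\,e^{\zeta(r-\ip{x}{\ts})}\le e^{\sigma^2\zeta^2/2}$ for all
$\zeta\in\R$.
\end{assumption}

Let $x^*$ be an optimal arm and $\mu=\ip{x^*}{\ts}\le1$. The \emph{gap} of an
arm $x$ is $\mu-\ip{x}{\ts}$. For $y\in[0,\infty)^T$, let
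$M_p(y)=(\frac1T\sum_t y_t^p)^{1/p}$ for $p\ne0$ and
$M_0(y)=(\prod_t y_t)^{1/T}$, with $M_p(y)=0$ if $p<0$ and some $y_t=0$. The
$p$-means regret and the Nash regret are
\[
\mathrm R^p_T=\mu-M_p\bigl(\E\ip{x_1}{\ts},\dots,\E\ip{x_T}{\ts}\bigr),
\qquad \mathrm{NR}_T=\mathrm R^0_T .
\]
Both lie in $[0,\mu]$, so we may assume $\mu>0$.

\textbf{Notations.} We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$ for an
absolute constant $C$. We put $\|x\|_V^2=x^\top Vx$ and
\[
L=\log T,\qquad K=2(d+1),\qquad q=\max\{0,-p\},\qquad \bq=\max\{1,q\},\qquad
w(m)=\sigma d\sqrt{L/m}.
\]
A list of pulls has design matrix $V=\sum_j x_jx_j^\top$ and least-squares
estimate $\hth=V^{-1}\sum_j r_jx_j$. When working with a set $S\subseteq\cX$,
we take inverses within the span of $S$. For a regularizer $\alpha>0$, let
\[
\oV_t=\alpha I+\sum_{j\le t}x_jx_j^\top,\qquad
\hth_t=\oV_t^{-1}\sum_{j\le t}r_jx_j,\qquad
\beta_t=\sigma\sqrt{d\log\bigl(1+\tfrac{t}{d\alpha}\bigr)+2L}+\sqrt\alpha .
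\]

\textbf{Classical facts.} We use the following without proof.
\begin{itemize}
\item[(F1)] $M_p(y)$ is non-decreasing in $p$, and is concave in $y$ for
$p\le1$ \citep[Chapter~II]{hardy1952}.
\item[(F2)] Every non-empty compact $S\subset\R^d$ has a \emph{D-optimal
design}. This is a distribution $\lambda$ on at most $d(d+1)/2\le d^2$ points
of $S$ for which $U(\lambda)=\sum_x\lambda_xxx^\top$ is invertible on the span
of $S$ and $\|x\|^2_{U(\lambda)^{-1}}\le d$ for all $x\in S$
(\citealp{kiefer1960}; \citealp[Theorem~21.1]{lattimore2020bandit}).
\item[(F3)] The John ellipsoid $E$ of $\operatorname{conv}\cX$, taken in its
affine hull, and its center $c$ satisfy
$E\subseteq\operatorname{conv}\cX\subseteq c+d(E-c)$ \citep{john1948}.
\item[(F4)] For $\epsilon>0$, the probability that $n$ fair coins show at most
$(\frac12-\epsilon)n$ heads is at most $e^{-2\epsilon^2n}$
\citep{hoeffding1963}.
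\item[(F5)] Under Assumption~\ref{ass:all}, for any learner, with probability
at least $1-1/T$ we have $\|\hth_t-\ts\|_{\oV_t}\le\beta_t$ for all $t$
\citep[Theorem~2 and Lemma~10]{abbasi2011improved}.
\end{itemize}

\section{The Algorithm: FairLinBandit}

We restate the algorithm of \citet{sarkar2026improved}. Designs are chosen and
ties are broken by fixed measurable rules. Play ends after round $T$, whichever
phase is running.

\subsection{Phase I (Exploration)}

Let $\lambda$ be the D-optimal design of $\cX$, and let $\rho$ be a
distribution on $\cX$ whose mean is the center $c$ in (F3). Phase~I consists of
epochs whose lengths double, starting from $\lceil72L\rceil$. In an epoch of
length $n$, each arm $x$ in the support of $\lambda$ has a quota of
$\lceil\lambda_xn/3\rceil$ pulls. Every round begins with a fair coin toss. On
heads, the learner serves the next unfilled quota in round-robin order. On
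tails, or if all quotas are filled, it draws an arm from $\rho$. An epoch is
\emph{complete} if it ends with all quotas filled.

After a complete epoch, let $t$ be the index of the next round, let $\hth$ be
the least-squares estimate from all rounds so far, and put
$\hmu=\max_{x\in\cX}\ip{x}{\hth}$. Phase~I stops if
\begin{equation}\label{eq:stop}
\bigl|\hmu-\sqrt{48}\,w(t)\bigr|>30\,\bq\,w(t).
\end{equation}
The original rule continues if $|\hmu|\le\sqrt{48}\,w(t)$ or if \eqref{eq:stop}
fails. The first alternative implies the second because $2\sqrt{48}<30$, so the
two rules are identical. Let $\tau\le T$ be the number of rounds in Phase~I.

\subsection{Phase II (A Standard Bandit Algorithm)}

\textbf{(a) \UCB.} In round $t>\tau$, pull an arm that maximizes
$\ip{x}{\hth_{t-1}}+\beta_{t-1}\|x\|_{\oV_{t-1}^{-1}}$.

\textbf{(b) \PE.} To \emph{filter a set $S$ at level $m$} with an estimate
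$\hth$ is to replace it by
\[
\Bigl\{x\in S:\ \ip{x}{\hth}\ge\max_{x'\in S}\ip{x'}{\hth}-8w(m)\Bigr\}.
\]
First obtain $S$ by filtering $\cX$ at level $\tau$ with the last estimate of
Phase~I. Then run episodes whose parameter $m$ doubles, starting from
$2\tau/3$. An episode computes the D-optimal design $\lambda$ of $S$ and pulls
each arm $x$ exactly $\lceil\lambda_xm\rceil$ times, which takes between $m$
and $m+d^2$ rounds. It then filters $S$ at level $m$ with the least-squares
estimate from these pulls.

\begin{remark}[Reading of the pseudocode]
In three places the original pseudocode is undefined or differs from the
accompanying text, and we follow the text. First, $\tau$ is the length of all
of Phase~I, not of its last epoch. Second, \PE{} filters the surviving set, not
all of $\cX$. Third, the text takes the quotas to be filled whenever the
stopping rule is evaluated, so we skip the test after an incomplete epoch
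(where $V$ may be singular). If $\log T\ge d^2/6$, every finished epoch is
complete on our good event, and the proof applies whatever is done after an
incomplete one.
\end{remark}

\section{Theoretical Results}

The first result is the main theorem (Theorem~4.1) of
\citet{sarkar2026improved}, with the requirement of a moderately large horizon
made explicit.

\begin{theorem}[Nash regret of \FLB]\label{thm:nash}
Let Assumption~\ref{ass:all} hold and let $T\ge\max\{K,d^2/\sigma^2\}$. For
\UCB, assume also that $\beta_T\le3\sigma\sqrt{dL}$. Then \FLB, run with $p=0$
and either \UCB{} or \PE, satisfies
\[
\mathrm{NR}_T\lesssim\frac{\sigma d\log T}{\sqrt T}.
\]
\end{theorem}

\begin{remark}[The horizon]
The condition on $\beta_T$ holds if $1/T\le\alpha\le\sigma^2dL/2$, and so for
any fixed $\alpha$ once $T$ is large. The original proof uses the stronger
condition $\beta_T\le2\sigma\sqrt{dL}$. Some condition linking $T$ and $\sigma$
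is unavoidable: at fixed $T$ the bound vanishes as $\sigma\to0$, while the
first pull must still be made blindly.
\end{remark}

\textbf{$p$-means regret.} Theorem~\ref{thm:nash} is the case $p=0$ of the next
statement, whose proof is no longer.

\begin{theorem}[$p$-means regret of \FLB]\label{thm:pmean}
Let Assumption~\ref{ass:all} hold, let $p\in\R$ and let $T\ge K$. For \UCB,
assume also that $\beta_T\le3\sigma\sqrt{dL}$. Then \FLB{} with either
subroutine satisfies
\begin{equation}\label{eq:main}
\mathrm R^p_T\lesssim(\bq\,\sigma z+z^2)\log T,
\qquad\text{where } z=\frac{dK^{q/2}}{\sqrt T}.
\end{equation}
In particular, if $T\ge d^2K^q/\sigma^2$, then $z\le\sigma$ and
\[
\mathrm R^p_T\lesssim\frac{\sigma d\log T}{\sqrt T}\cdot
\begin{cases}
1,&p\ge0,\\
K^{|p|/2}\max\{1,|p|\},&p<0.
\end{cases}
\]
\end{theorem}

\textbf{Comparison with \citet{sarkar2026improved}.} Their Theorem~4.2 fixes
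$p$ and writes $d^{|p|/2}$ where we write $K^{|p|/2}$. Their proof also arrives
at $K^{|p|/2}$, and absorbs the ratio, which is at most $2^{|p|}$, into the
constant. The two bounds therefore agree.

\subsection{A Reduction Framework}

The next lemma contains everything we need about power means. It asks for a
short initial stretch in which rewards are not too small, followed by rounds
with small ordinary regret.

\begin{lemma}[Reduction]\label{lem:reduction}
Let $T\ge K$. For any learner, let $y_1,\dots,y_T\in[0,\mu]$ be random
variables with $\E y_t=\E\ip{x_t}{\ts}$. Suppose that on an event $\cG$ of
probability $1-O(L/T)$ there is a possibly random $\tau\le T$ such that
\begin{itemize}
\item[\textup{(C1)}] $\tau\lesssim d^2+L+\bq^2\sigma^2d^2L/\mu^2$, and
$y_t\ge\mu/K$ for all $t\le\tau$;
\item[\textup{(C2)}] $\mu-y_t\le 2\mu/(3\bq)$ for all $t>\tau$;
\item[\textup{(C3)}] $\sum_{t>\tau}(\mu-y_t)\lesssim\sigma dL\sqrt T+d^2L$.
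\end{itemize}
Then \eqref{eq:main} holds.
\end{lemma}

The time $\tau$ in this lemma need not be known to the learner, and this allows
Phase~I to be dropped. Define \SPE{} as follows: \emph{run the episodes of \PE{}
from round $1$, starting with $S=\cX$ and $m=d^2$, and make the pulls of each
episode in a uniformly random order.}

\begin{theorem}[Phase I is unnecessary]\label{thm:shuffle}
Under Assumption~\ref{ass:all} and for $T\ge K$, \SPE{} satisfies
\eqref{eq:main} for all $p\in\R$ simultaneously. In particular,
$\mathrm{NR}_T\lesssim\sigma d\log T/\sqrt T$ if also $T\ge d^2/\sigma^2$.
\end{theorem}

\section{Proof Techniques}

This section proves the three statements that do not depend on the algorithm.
Appendices~\ref{app:flb} and~\ref{app:shuffle} then check (C1)--(C3).

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
By (F1) it suffices to treat $p=-q\le0$. Put $\varepsilon=\bq\sigma zL$. Since
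$\mathrm R^p_T\le\mu$, we may assume $\mu\ge\varepsilon$. For $u\in(0,1]$, let
\[
\phi(u)=\int_u^1 s^{-q-1}\,ds\ \ge\ 1-u .
\]
Thus $\phi(u)=-\log u$ if $q=0$, and $\phi(u)=(u^{-q}-1)/q$ otherwise. In both
cases $\phi(M_p(u_1,\dots,u_T))=\frac1T\sum_t\phi(u_t)$.

Work on $\cG$ and take $u_t=y_t/\mu$. For $t\le\tau$, (C1) gives
$\phi(u_t)\le\phi(1/K)\le K^q\log K$. For $t>\tau$, (C2) and Bernoulli's
inequality give $u_t^{\bq}\ge1/3$, and so
$\phi(u_t)\le(1-u_t)u_t^{-2\bq}\le9(1-u_t)$. Therefore
\begin{equation}\label{eq:key}
\mu-M_p(y)\ \le\ \frac\mu T\sum_{t=1}^T\phi(u_t)
\ \le\ \frac{\mu\tau K^q\log K}{T}+\frac9T\sum_{t>\tau}(\mu-y_t).
\end{equation}
By (C1), $\mu\le1$ and $\log K\le\min\{L,2d\}$, the first term on the right is
$\lesssim z^2L+\varepsilon^2/\mu\le z^2L+\varepsilon$. By (C3), the second is
also $\lesssim z^2L+\varepsilon$. Finally, $M_p$ is concave, so Jensen's
inequality gives
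\[
\mathrm R^p_T=\mu-M_p(\E y)\le\E[\mu-M_p(y)]
\lesssim\varepsilon+z^2L+\Pr(\cG^c)\lesssim\varepsilon+z^2L.\qedhere
\]
\end{proof}

Call an estimate $\hth$ \emph{$m$-accurate on $S$} if
$|\ip{x}{\hth-\ts}|\le4w(m)$ for all $x\in S$.

\begin{lemma}[Accuracy]\label{lem:accuracy}
Let $\lambda$ be the D-optimal design of a compact set $S\subseteq\cX$. If a
fixed list of pulls from $S$ has design matrix $V\succeq\frac m6U(\lambda)$,
then its least-squares estimate is $m$-accurate on $S$ with probability at
least $1-2/T$.
\end{lemma}

\begin{proof}
Work in the span of $S$, and let
$\xi=\sigma^{-1}V^{-1/2}\sum_j(r_j-\ip{x_j}{\ts})x_j$. The rewards are
independent, so $\E e^{\ip{v}{\xi}}\le e^{\|v\|^2/2}$ for every $v$. Averaging
this over $v\sim\mathcal N(0,\frac34I)$ gives $\E e^{3\|\xi\|^2/8}\le2^d$. By
Markov's inequality, $\|\xi\|^2\le\frac83dL$ except with probability
$(2/T)^d\le2/T$. In that case (F2) gives, for all $x\in S$,
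\[
|\ip{x}{\hth-\ts}|\le\sigma\|x\|_{V^{-1}}\|\xi\|
\le\sigma\sqrt{6d/m}\,\sqrt{8dL/3}=4w(m).\qedhere
\]
\end{proof}

The last lemma is needed only for Theorem~\ref{thm:shuffle}, where it takes the
place of the John ellipsoid.

\begin{lemma}[Optimal designs protect welfare]\label{lem:design}
If $\lambda$ is the D-optimal design of a compact set $S\subseteq\cX$
containing $x^*$, then $\sum_x\lambda_x\ip{x}{\ts}\ge\mu/d$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, (F2) and $0\le\ip{x}{\ts}\le\mu$,
\[
\mu^2\le\|x^*\|^2_{U(\lambda)^{-1}}\|\ts\|^2_{U(\lambda)}
\le d\sum_x\lambda_x\ip{x}{\ts}^2
\le d\mu\sum_x\lambda_x\ip{x}{\ts}.\qedhere
\]
\end{proof}

\section{Conclusion}

Both guarantees of \FLB{} follow from inequality \eqref{eq:key} and routine
bandit estimates. The algorithm uses its exploration phase to keep early
rewards away from zero, and a D-optimal design played in random order does this
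already. We have not addressed whether the logarithmic factor is necessary, or
the optimal dependence on $d$ when $p<0$.

\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\section{Related Works}\label{app:related}

\paragraph{Works on $k$-armed bandits.}
\citet{barman2023fairness} introduced Nash regret, along with the scheme of a
welfare-preserving exploration phase followed by an index policy.
\citet{sarkar2025revisiting} showed that ordinary UCB can serve as the index
policy if exploration is stopped adaptively. They explore through random
permutations of the arms, a device that \SPE{} borrows, and they apply Jensen's
inequality to the geometric mean in their second phase.

The closest precedents for \eqref{eq:key} are two later papers.
\citet[Lemmas~3.2 and~3.3]{sarkar2026price} pass from $p$-means regret to an
inverse-power penalty, and from there to ordinary regret.
\citet{ghosh2026nash} does the same with a logarithmic penalty along each
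sample path, assuming a positive lower bound on all arm means.
Lemma~\ref{lem:reduction} treats the two penalties together. We apply it to
conditional means, which allows both arms of mean zero and a random $\tau$.

\paragraph{Works on linear bandits.}
Mixing a D-optimal design with the John ellipsoid is due to
\citet{sawarni2023nash}, as is the reflection argument in
Lemma~\ref{lem:phase1}. The algorithm \FLB{} and the bounds in
Theorems~\ref{thm:nash} and~\ref{thm:pmean} are due to
\citet{sarkar2026improved}. So is the plan of bounding $\tau$ from both sides
and deducing that Phase~II pulls only good arms. Our Phase~II estimates are the
usual ones for optimism \citep{abbasi2011improved} and for elimination
\citep[Chapter~22]{lattimore2020bandit}. The Gaussian averaging in
Lemma~\ref{lem:accuracy}, which replaces a covering argument, is also standard
\citep{hsu2012}. We have not seen Lemma~\ref{lem:design} or
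Theorem~\ref{thm:shuffle} in earlier work.

\section{Regret Analysis for \FLB}\label{app:flb}

Let $y_t$ be the conditional expectation of $\ip{x_t}{\ts}$ given the coins,
arms and rewards of the first $t-1$ rounds. This history determines whether
$t\le\tau$. In Phase~II it also determines $x_t$, so that $\mu-y_t$ is the gap
of $x_t$ for $t>\tau$.

\subsection{Phase I Analysis}

\begin{lemma}\label{lem:phase1}
There is an event $\cG_1$ of probability $1-O(L/T)$ on which \textup{(C1)}
holds. If $\cG_1$ holds and $\tau<T$, then the final design matrix $V$ and
estimate $\hth$ of Phase~I satisfy
\begin{equation}\label{eq:handover}
V\succeq\frac\tau6U(\lambda),\qquad
\hth\text{ is $\tau$-accurate on }\cX,\qquad
16w(\tau)\le\frac{2\mu}{3\bq}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Rewards.} By (F3) and the symmetry of $E$ about $c$, the point
$c-(x^*-c)/d$ lies in $\operatorname{conv}\cX$. Its inner product with $\ts$ is
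therefore non-negative, that is, $\ip{c}{\ts}\ge\mu/(d+1)$. Each round of
Phase~I draws from $\rho$ with conditional probability at least $1/2$, so
$y_t\ge\mu/K$ for $t\le\tau$.

\emph{The good event.} Phase~I is an initial segment of a run that ignores the
stopping rule. In that run the arms are chosen without looking at rewards, so
Lemma~\ref{lem:accuracy} applies conditionally on the arms. Consider an epoch
of length $n$ that ends within the horizon. The next round has index
$t\in(n,2n]$.
\begin{itemize}
\item If $n\ge12d^2$, the quotas add up to at most $n/3+d^2\le5n/12$. By (F4),
the epoch is incomplete with probability at most $e^{-n/72}\le1/T$.
\item If the epoch is complete, then
$V\succeq\frac n3U(\lambda)\succeq\frac t6U(\lambda)$. So $\hth$ is
$t$-accurate on $\cX$ except with probability $2/T$.
\end{itemize}
Let $\cG_1$ be the event that neither failure occurs in any of these $O(L)$
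epochs.

\emph{The stopping rule.} On $\cG_1$ we have $|\hmu-\mu|\le4w(t)$ at every
test. Since $4<\sqrt{48}<7$,
\[
\mu-11w(t)\le\hmu-\sqrt{48}\,w(t)\le\mu .
\]
The left side is at least $-11w(t)$, so the absolute value in \eqref{eq:stop}
plays no role. Hence
\begin{equation}\label{eq:twosided}
\text{stopping implies }\ \mu>30\,\bq\,w(t),\qquad
\text{continuing implies }\ \mu\le41\,\bq\,w(t).
\end{equation}
If $\tau<T$, the rule fired at $t=\tau+1$. This gives \eqref{eq:handover},
because $16w(\tau)\le20w(\tau+1)$ for $\tau\ge2$.

Finally, let $n$ be the scheduled length of the last epoch begun, so that
$\tau<2n$. If this is the first epoch, or if $n<24d^2$, then
$\tau\lesssim d^2+L$. Otherwise the previous epoch was complete and Phase~I
continued after it. Then \eqref{eq:twosided} gives $\mu\le41\,\bq\,w(n/2)$, and
so $\tau\lesssim\bq^2\sigma^2d^2L/\mu^2$.
\end{proof}

\subsection{Phase II Analysis for \UCB}

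\begin{lemma}\label{lem:ucb}
Let Phase~II use \UCB, with $\beta_T\le3\sigma\sqrt{dL}$. There is an event
$\cG_2$ of probability at least $1-1/T$ on which \eqref{eq:handover} implies
\textup{(C2)} and \textup{(C3)}.
\end{lemma}

\begin{proof}
Let $\cG_2$ be the event in (F5). For $t>\tau$, put
$a_t=\|x_t\|^2_{\oV_{t-1}^{-1}}$. On $\cG_2$, the index of $x^*$ in round $t$
is at least $\mu$, and the index of $x_t$ is at most
$\ip{x_t}{\ts}+2\beta_T\sqrt{a_t}$. Hence $\mu-y_t\le2\beta_T\sqrt{a_t}$. By
\eqref{eq:handover} and (F2),
\[
a_t\le\|x_t\|^2_{\oV_\tau^{-1}}\le6d/\tau\le6,
\]
where $\tau\ge d$ because $V$ has rank $d$. Thus
$\mu-y_t\le6\sqrt6\,w(\tau)\le16w(\tau)$, which gives (C2).

The same display shows that $x_tx_t^\top\preceq6\oV_\tau$. Since
$\det\oV_t=(1+a_t)\det\oV_{t-1}$,
\[
\sum_{t>\tau}a_t\le4\sum_{t>\tau}\log(1+a_t)
=4\log\frac{\det\oV_T}{\det\oV_\tau}\le4d\log(1+6T).
\]
By Cauchy--Schwarz,
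$\sum_{t>\tau}(\mu-y_t)\le2\beta_T\bigl(T\sum_{t>\tau}a_t\bigr)^{1/2}
\lesssim\sigma dL\sqrt T$, which gives (C3).
\end{proof}

\subsection{Phase II Analysis for \PE}

\begin{lemma}\label{lem:pe}
Let Phase~II use \PE. There is an event $\cG_2$ of probability $1-O(L/T)$ on
which \eqref{eq:handover} implies \textup{(C2)} and \textup{(C3)}.
\end{lemma}

\begin{proof}
Every episode that begins has $1\le m\le2T$, so there are $O(L)$ episodes.
Given the past, an episode is a fixed list of pulls whose design matrix is at
least $mU(\lambda)$, where $\lambda$ is the design of its set $S$. Let $\cG_2$
be the event that every finished episode yields an estimate that is
$m$-accurate on $S$. By Lemma~\ref{lem:accuracy}, it has probability
$1-O(L/T)$.

Suppose that a set $S\ni x^*$ is filtered at level $m$ with an $m$-accurate
estimate. Then $x^*$ survives, because
$\ip{x^*}{\hth}\ge\mu-4w(m)\ge\max_{x\in S}\ip{x}{\hth}-8w(m)$. Moreover, every
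survivor $x$ has
\[
\ip{x}{\ts}\ge\ip{x^*}{\hth}-12w(m)\ge\mu-16w(m).
\]
By \eqref{eq:handover}, this applies to the initial filtering. The sets only
shrink afterwards, so all gaps in Phase~II are at most $16w(\tau)$, which gives
(C2).

On $\cG_2$, it applies by induction to every later filtering as well. So the
episode with parameter $m$ has gaps at most $16w(m/2)$; for the first episode
this holds because $m/2\le\tau$. The episode has at most $m+d^2$ rounds, and no
gap exceeds $1$. Summing a geometric series gives (C3):
\begin{equation}\label{eq:pesum}
\sum_{t>\tau}(\mu-y_t)\le\sum_m\bigl(16\,m\,w(m/2)+d^2\bigr)
\lesssim\sigma d\sqrt{LT}+d^2L.\qedhere
\end{equation}
\end{proof}

\subsection{Regret of \FLB{} (Proof of Theorems~\ref{thm:nash}
and~\ref{thm:pmean})}

Take $\cG=\cG_1\cap\cG_2$. On this event Lemma~\ref{lem:phase1} gives (C1). If
$\tau=T$, then (C2) and (C3) are vacuous. Otherwise \eqref{eq:handover} holds,
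and they follow from Lemma~\ref{lem:ucb} or Lemma~\ref{lem:pe}. Now
Lemma~\ref{lem:reduction} gives \eqref{eq:main}, which proves
Theorem~\ref{thm:pmean}. For $p=0$ and $T\ge d^2/\sigma^2$ we have $\bq=1$ and
$z=d/\sqrt T\le\sigma$, and Theorem~\ref{thm:nash} follows. \qed

\section{Regret Analysis for \SPE{} (Proof of
Theorem~\ref{thm:shuffle})}\label{app:shuffle}

Let $y_t$ be the average of $\ip{x}{\ts}$ over the full list of pulls scheduled
for the episode that contains round $t$. The list and its starting round are
fixed before it is shuffled. Hence $\E y_t=\E\ip{x_t}{\ts}$, even if the
horizon cuts the episode short.

Let $\cG$ be the event that every finished episode yields an $m$-accurate
estimate on its set. As in the proof of Lemma~\ref{lem:pe}, it has probability
$1-O(L/T)$. On $\cG$, the arm $x^*$ is never removed, and each episode after
the first has gaps at most $16w(m/2)$.

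Since $m\ge d^2$, the list of an episode has at most $2m$ entries. On $\cG$,
their means add up to at least $m\mu/d$ by Lemma~\ref{lem:design}. So
$y_t\ge\mu/(2d)\ge\mu/K$ in every round. Given $p$, condition (C1) therefore
holds with
\[
\tau=\min\bigl\{T,\ \lceil2d^2+70^2\,\bq^2\sigma^2d^2L/\mu^2\rceil\bigr\}.
\]
A round $t>\tau$ lies beyond the first episode. If its episode has parameter
$m$, then $t\le2m+m+m/2+\dots\le4m$. Hence
\[
\mu-y_t\le16w(t/8)\le46w(t)\le\frac{46\mu}{70\bq}\le\frac{2\mu}{3\bq},
\]
which is (C2). The sum \eqref{eq:pesum}, taken over the episodes after the
first, gives (C3). Lemma~\ref{lem:reduction} now yields \eqref{eq:main}. The
algorithm does not depend on $p$, so the bound holds for all $p$ at once. \qed

\end{document}
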